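# A Short Convergence Proof for a HS-PRP-Type Hybrid Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

Wu, Zhu, and Yin proved that their hybrid conjugate gradient (CG) method, run with the standard Wolfe–Powell line search, satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. Their proof rests on a theorem of Gilbert and Nocedal. In this paper, the result is proved from first principles by a one-step estimate. If the gradients stayed away from zero, an explicit potential would tend to $+\infty$ and yet decrease at every sufficiently late iteration. Neither Zoutendijk's condition nor any estimate over blocks of iterations is needed. The argument also recovers the Gilbert–Nocedal theorem for Wolfe–Powell steps, and it shows that, for the hybrid method on a bounded level set, continuity of the gradient suffices.

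## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. For the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

a conjugate gradient (CG) method produces the iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$

along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{3}$$

where $g_k:=g(x_k)$. We write $s_k:=x_{k+1}-x_k$ and $y_k:=g_{k+1}-g_k$, and all norms are Euclidean. Given $0<\delta<\sigma<1$, the standard (weak) Wolfe–Powell (WWP) line search accepts $\alpha_k$ when

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k \tag{4}$$

and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{5}$$

Two classical choices of $\beta_k$ are the Hestenes–Stiefel (HS) [1] and Polak–Ribière–Polyak (PRP) [2, 3] parameters

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

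Wei et al. [4] replaced the PRP numerator by the nonnegative quantity

$$w_k:=\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\,g_k^Tg_{k-1}. \tag{6}$$

Dai and Wen [5] obtained sufficient descent for a variant of that method by adding a multiple of $|g_k^Td_{k-1}|$ to the denominator. Building on these works, Wu, Zhu, and Yin [6] introduced the hybrid parameter

$$\beta_k^{\rm hHPR}=\min\left\{|\beta_k^{\rm HS}|,\ \frac{w_k}{\|g_{k-1}\|^2+\gamma|g_k^Td_{k-1}|}\right\},\qquad\gamma>2. \tag{7}$$

Their main result is Theorem 1 below. They prove it by checking the hypotheses of a theorem of Gilbert and Nocedal [7, Theorem 4.3], which carries most of the difficulty.

The proof in [7] assumes that the gradients stay away from zero and has four stages.

- (a) Zoutendijk's condition gives $\sum\|d_k\|^{-2}<\infty$.
- (b) The unit directions $u_k:=d_k/\|d_k\|$ then satisfy $\sum\|u_{k+1}-u_k\|^2<\infty$.
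- (c) A recursion for $\|d_k\|^2$ is expanded into a sum of products. Estimating these products shows that there are arbitrarily late blocks of iterations, of any prescribed size, in which most steps are long.
- (d) For a suitable block size, (b) and (c) force the iterates out of the level set.

The shortest version of this argument that we know was given by Hager and Zhang [8, Section 3] for their own method. It keeps (a) and (b) and bounds the total length of the steps in a block. It then controls the products in (c) through a bound on $\beta_{k+1}$ that is linear in $\|s_k\|$, together with the arithmetic–geometric mean inequality.

Our proof instead compares two consecutive values of the potential

$$V_k:=\ln\|d_k\|-C\,x_k^Tu_k, \tag{8}$$

where $C$ is a constant. The first term can increase only after a long step, and a long step lowers the second term by a larger amount. This observation replaces (c) and (d), so there are no blocks, products, or counts of steps. It also makes the series in (a) and (b) unnecessary, because the limits $\|d_k\|\to\infty$ and $u_{k+1}-u_k\to0$ are enough.

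Several ingredients come from earlier work. The idea of playing the slow variation of $u_k$ against the boundedness of the level set is due to [7], and the use of a linear bound on $\beta_{k+1}$ follows [8]. The elementary estimates in Lemma 1 appear in [6] and are proved again here. The line search inequalities (15) and (16) are the usual ones behind Zoutendijk's condition. A potential with a logarithmic term is familiar from the analysis of the BFGS method by Byrd and Nocedal [9]. Our contribution is the potential (8) and the resulting proof of Lemma 2, which we have not seen in the literature.

Section 2 recalls the algorithm and proves the two properties of it that we need. Section 3 contains the convergence proof, followed by two extensions. The algorithm is unchanged, so we refer to [6] for numerical experiments.

## 2. The Algorithm

The hHPR CG method of [6] is stated here with stopping tolerance zero, as an asymptotic result requires.

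**Algorithm 1** (the hHPR CG method).

- Step 0: choose $x_1\in\mathbb R^n$, $\gamma>2$, and $0<\delta<\sigma<1$. Put $d_1:=-g_1$ and $k:=1$.
- Step 1: if $g_k=0$, terminate.
- Step 2: find $\alpha_k>0$ such that $x_{k+1}:=x_k+\alpha_kd_k$ satisfies (4) and (5).
- Step 3: form $d_{k+1}$ from (3) with $\beta_{k+1}:=\beta_{k+1}^{\rm hHPR}$, increase $k$ by one, and return to Step 1.

A terminating run ends at a stationary point, so from now on we assume that $g_k\ne0$ for all $k$. The first lemma bounds the parameter and gives sufficient descent.

**Lemma 1.** *Put $M:=1-2/\gamma>0$. The sequences generated by Algorithm 1 satisfy*

$$0\le\beta_k\le\frac{2\|g_k\|\,\|y_{k-1}\|}{\|g_{k-1}\|^2}\qquad(k\ge2) \tag{9}$$

*and*

$$g_k^Td_k\le-M\|g_k\|^2\qquad(k\ge1). \tag{10}$$

*Proof.* For $k\ge2$, the Cauchy–Schwarz and triangle inequalities give $0\le w_k\le2\|g_k\|^2$ and

$$w_k=\|g_k\|\left(\|g_k\|-\|g_{k-1}\|-\frac{g_{k-1}^Ty_{k-1}}{\|g_{k-1}\|}\right)\le2\|g_k\|\,\|y_{k-1}\|.$$

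Thus (9) follows from (7). Also by (7),

$$\beta_k|g_k^Td_{k-1}|\le\frac{w_k}{\gamma}\le\frac2\gamma\|g_k\|^2.$$

Since $g_k^Td_k=-\|g_k\|^2+\beta_kg_k^Td_{k-1}$, this proves (10) for $k\ge2$. For $k=1$, it follows from $d_1=-g_1$. $\square$

By (5) and (10) we have $d_k^Ty_k>0$, so, inductively, every $\beta_k^{\rm HS}$ is well defined. If $g_k^Tg_{k-1}$ in (6) is replaced by its absolute value, as in [5], the new numerator lies in $[0,w_k]$. Lemma 1 and all the results below therefore hold for that form of the parameter too.

## 3. Convergence

We work under the hypotheses of [6].

**Assumption 1.**

- (i) The set $\Omega:=\{x\in\mathbb R^n: f(x)\le f(x_1)\}$ is bounded.
- (ii) There is $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in a neighborhood of $\Omega$.

The next lemma is the key step. It concerns only the recursions (2) and (3), and it involves neither $f$ nor the line search.

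**Lemma 2.** *Let (2) and (3) hold with $\{x_k\}$ and $\{g_k\}$ bounded. Suppose that, for some constant $C>0$,*

$$0\le\beta_{k+1}\le\tfrac12+C\|s_k\|\qquad(k\ge1). \tag{11}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof.* Suppose that $\|d_k\|\to\infty$. For large $k$, put $u_k:=d_k/\|d_k\|$ and $r_k:=\beta_{k+1}\|d_k\|/\|d_{k+1}\|\ge0$. By (3),

$$u_{k+1}-r_ku_k=-\frac{g_{k+1}}{\|d_{k+1}\|}\to0.$$

As $u_k$ and $u_{k+1}$ are unit vectors, $|1-r_k|\le\|u_{k+1}-r_ku_k\|$. Hence $r_k\to1$ and $u_{k+1}-u_k\to0$. In particular, $\beta_{k+1}>0$ for large $k$. From $\ln t\le t-1$ and (11), we get

$$\ln\|d_{k+1}\|-\ln\|d_k\|=\ln\beta_{k+1}-\ln r_k\le C\|s_k\|-\tfrac12+o(1). \tag{12}$$

Since $s_k=\|s_k\|u_k$ and $\{x_k\}$ is bounded,

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=s_k^Tu_k+x_{k+1}^T(u_{k+1}-u_k)=\|s_k\|+o(1). \tag{13}$$

Subtracting $C$ times (13) from (12) shows that $V_k=\ln\|d_k\|-Cx_k^Tu_k$ satisfies

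$$V_{k+1}-V_k\le-\tfrac12+o(1).$$

So $V_k$ is eventually decreasing. But $V_k\ge\ln\|d_k\|-C\|x_k\|\to+\infty$, a contradiction. $\square$

The main theorem of [6] now follows from the two line search conditions.

**Theorem 1.** *Under Assumption 1, every infinite sequence $\{x_k\}$ generated by the hHPR CG method satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (4) and (10), $f(x_k)$ decreases, so the iterates lie in the compact set $\Omega$. Hence $\{f(x_k)\}$ converges, and $\{x_k\}$ and $\{g_k\}$ are bounded. Suppose that the conclusion fails. Since no $g_k$ vanishes, there are constants $\eta$ and $G$ with

$$0<\eta\le\|g_k\|\le G\qquad(k\ge1). \tag{14}$$

By (4) and (10),

$$\delta M\eta^2\alpha_k\le f(x_k)-f(x_{k+1})\to0, \tag{15}$$

so $\alpha_k\to0$. By (10), (5), and Assumption 1(ii),

$$(1-\sigma)M\eta^2\le-(1-\sigma)g_k^Td_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2, \tag{16}$$

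so $\|d_k\|\to\infty$. On the other hand, (9) gives

$$0\le\beta_{k+1}\le\frac{2G}{\eta^2}\|y_k\|\le\frac{2GL}{\eta^2}\|s_k\|. \tag{17}$$

Thus (11) holds, and $\|d_k\|\to\infty$ contradicts Lemma 2. $\square$

This completes the proof of the main result. The term $\frac12$ in (11) was not needed for it, but it yields two extensions.

**Remark 1** (the Gilbert–Nocedal theorem). A CG method has Property (∗) of [7] if, whenever (14) holds, there are $b>1$ and $\lambda>0$ such that $|\beta_{k+1}|\le b$ for all $k$, and $|\beta_{k+1}|\le1/(2b)$ when $\|s_k\|\le\lambda$. For nonnegative parameters, this gives (11) with $C=b/\lambda$, which can take the place of (17) in the proof above. Therefore, under Assumption 1, every method (2)–(3) with $\beta_k\ge0$, Property (∗), WWP steps, and (10) for some $M>0$ satisfies $\liminf_{k\to\infty}\|g_k\|=0$. This is the form of the theorem quoted without proof in [6, Lemma 2].

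**Remark 2** (continuous gradients). Theorem 1 remains true for continuously differentiable $f$ under Assumption 1(i) alone. The constant $L$ enters only in the last inequalities of (16) and (17), and uniform continuity of $g$ on $\Omega$ replaces it in both places.

First, suppose that $\{d_k\}$ has a bounded subsequence. Along it, (15) gives $s_k\to0$, hence $y_k\to0$ and $y_k^Td_k\to0$. This contradicts the lower bound in (16), so again $\|d_k\|\to\infty$.

Second, choose $\lambda>0$ such that $\|s_k\|\le\lambda$ implies $\|y_k\|\le\eta^2/(4G)$. Since $\|y_k\|\le2G$ for all $k$, we obtain

$$0\le\beta_{k+1}\le\frac{2G}{\eta^2}\|y_k\|\le\frac12+\frac{4G^2}{\lambda\eta^2}\|s_k\|.$$

This is (11), and Lemma 2 applies as before. For non-Lipschitz gradients, see also Li et al. [10], who study a different PRP-type method in which $\beta_k$ is truncated to enforce an angle condition.

## References

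[1] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, no. 6, pp. 409–436, 1952.

[2] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Revue française d'informatique et de recherche opérationnelle. Série rouge*, vol. 3, no. 16, pp. 35–43, 1969.

[3] B. T. Polyak, "The conjugate gradient method in extremal problems," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 4, pp. 94–112, 1969.

[4] Z. Wei, S. Yao, and L. Liu, "The convergence properties of some new conjugate gradient methods," *Applied Mathematics and Computation*, vol. 183, no. 2, pp. 1341–1350, 2006.

[5] Z. Dai and F. Wen, "Another improved Wei–Yao–Liu nonlinear conjugate gradient method with sufficient descent property," *Applied Mathematics and Computation*, vol. 218, no. 14, pp. 7421–7430, 2012.

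[6] X. Wu, Y. Zhu, and J. Yin, "A HS-PRP-type hybrid conjugate gradient method with sufficient descent property," *Computational Intelligence and Neuroscience*, vol. 2021, 2021.

[7] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.

[8] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, no. 1, pp. 170–192, 2005.

[9] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis*, vol. 26, no. 3, pp. 727–739, 1989.

[10] B. Li, T. Ni, and Z. Zhang, "A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient," 2022, https://arxiv.org/abs/2204.07930.
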